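# A short stability proof for integral action control of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability results of Ferguson, Donaire, Ortega and Middleton for their integral action controller for port-Hamiltonian (pH) systems. The hypotheses are theirs: the matched and unmatched disturbances are constant vectors acting through prescribed state-dependent matrices, the gains are compatible with them, and the plant energy, tilted by the unmatched disturbance, has a strict minimum. The proof uses the integrator state as a coordinate in place of the actuated state. The closed-loop structure matrix then splits into two diagonal blocks, and each disturbance becomes a linear term of the energy. One energy balance gives stability in the matched, unmatched and mixed cases. As in the original, asymptotic stability requires detectability, and the global statements require a radially unbounded energy.

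## I. INTRODUCTION

Energy shaping stabilises a plant by turning it into a pH system whose energy is minimal at the operating point [2]. A persistent disturbance generally displaces that point, and integral action control (IAC) is the usual remedy. Integrating the passive output preserves the pH form [2]. Other outputs were treated in [3], [4] through a possibly implicit change of variables, and in [5] through an energy that couples plant and controller.

Ferguson, Donaire, Ortega and Middleton [1] developed the last approach into an IAC that needs neither convexity nor separability of the plant energy. Their main results, Propositions 2–4 of [1], concern matched disturbances, unmatched disturbances, and both together.

In this paper the three results are derived, under the original hypotheses, from a single identity. We write the actuated state as the integrator state plus a remainder, and use the two summands as coordinates. The unmatched disturbance is then a constant force on the first summand, and the matched disturbance is a constant force on the second. Constant forces have linear potentials, so the closed-loop is an unperturbed pH system.

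Section II sets up the problem and Section III reviews the existing proofs. The complete argument consists of Proposition 1 in Section IV and Proposition 2 in Section V. Sections VI and VII treat mechanical systems and an example, and Section VIII concludes.

**Notation.** All functions are smooth and gradients are column vectors. For symmetric $P\ge0$ we write $\|v\|_P^2=v^\top Pv$. Arguments of state-dependent matrices are usually omitted.

## II. PROBLEM FORMULATION

### A. Perturbed system model and controller

The plant has state $x=\operatorname{col}(x_a,x_u)\in\mathbb R^m\times\mathbb R^s$ and dynamics

$$
\dot x=[J(x)-R(x)]\nabla\mathcal H+\begin{bmatrix}u-d_a(x)\\-d_u(x)\end{bmatrix},\tag{1}
$$

where

$$
J=\begin{bmatrix}J_{aa}&J_{au}\\-J_{au}^\top&J_{uu}\end{bmatrix}=-J^\top,\qquad
R=\begin{bmatrix}R_{aa}&R_{au}\\R_{au}^\top&R_{uu}\end{bmatrix}=R^\top\ge0 .
$$

Put $y_a:=\nabla_{x_a}\mathcal H$, $y_u:=\nabla_{x_u}\mathcal H$ and $B:=J_{au}+R_{au}$. The IAC of [1] has state $x_c\in\mathbb R^m$ and is

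$$
\begin{aligned}
u&=(-J_{aa}+R_{aa}+A-R_{c_2})y_a+AK_iw_c+2R_{au}y_u,\\
\dot x_c&=-R_{c_2}y_a+By_u,
\end{aligned}\tag{2}
$$

with $w_c:=x_a-x_c$ and $A:=J_{c_1}-R_{c_1}$. The gain $J_{c_1}(x)$ is skew-symmetric. The gains $R_{c_1}(x)>0$, $R_{c_2}(x)\ge0$ and $K_i>0$ are symmetric, and $K_i$ is constant.

### B. Assumptions

**Assumption 1.** $d_a=A(x)\bar d_a$ for a constant $\bar d_a\in\mathbb R^m$.

**Assumption 2.** $d_u=B(x)^\top\bar d_u$ for a constant $\bar d_u\in\mathbb R^m$, and $R_{c_2}(x)\bar d_u=0$ for all $x$.

**Assumption 3.** The function $\mathbf H(x):=\mathcal H(x)+\bar d_u^\top x_a$ has a strict local minimum at $\bar x$.

These combine the disturbance models of [1] with the gain selections made there.

- **R1.** In [1], $d_a=G_d(x)\bar d_a$ with $G_d+G_d^\top<0$, and the gains are selected so that $A=G_d$. This gives Assumption 1. If $d_a=0$, the assumption holds with $\bar d_a=0$ for any gains.
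- **R2.** In [1], either $\bar d_u=0$ or $R_{c_2}=0$, so that $R_{c_2}\bar d_u=0$. Some such condition is needed: at $x=\bar x$ we have $y_a=-\bar d_u$ and $y_u=0$, hence $\dot x_c=R_{c_2}(\bar x)\bar d_u$.

### C. Problem statement

We want to show that the closed-loop (1), (2) is an unperturbed pH system with a stable equilibrium at

$$
(x,w_c)=(\bar x,\bar w_c),\qquad \bar w_c:=K_i^{-1}(\bar d_a+\bar d_u),\tag{3}
$$

and to determine when solutions converge to it.

An output is called *detectable* if (3) has a neighbourhood such that every closed-loop solution which stays in it for $t\ge 0$, and has identically zero output, converges to (3). It is *globally detectable* if every bounded solution with identically zero output converges to (3). The usual local and global notions of zero-state detectability imply these properties.

## III. PREVIOUS WORK AND CONTRIBUTIONS OF THE PAPER

### A. Proof via the shifted Hamiltonian

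In [1] the closed-loop is written as a perturbed pH system in the coordinates $(x_a,x_u,w_c)$, where $d_a$ enters two rows and $A$ occupies four blocks. For matched disturbances, the equilibrium is checked by substitution. The Hamiltonian and a linear correction taken from [9] are then differentiated separately, and the two derivatives are combined by completing squares.

An unmatched disturbance is first moved into the gradient. This creates an artificial matched disturbance, for which the calculation is repeated. The mixed case is handled by the same reduction, with the details omitted.

### B. Proofs for constant matched disturbances

The shortest earlier argument known to us is in [6], for mechanical systems with a constant matched disturbance. It absorbs the disturbance into the Hamiltonian. The same device is used in [7] for a modified IAC. Both papers keep the actuated state as a coordinate, so the controller damping is spread over coupled blocks, and neither treats unmatched disturbances. The later paper [8] concerns matched disturbances for a wider class of plants. We could consult only its abstract, and our comparison does not cover its proofs.

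### C. Contributions of the paper

- **C1.** In the coordinates $(x_c,x_u,w_c)$, the structure matrix splits into two blocks and the damping matrix is block diagonal. Both disturbances are absorbed at once.
- **C2.** The case distinction, the conversion of unmatched into matched disturbances, the substitution of the equilibrium and the regrouping of cross terms in the energy balance all become unnecessary.

The controller, the function $\mathbf H$ and, up to a constant, the Lyapunov function are those of [1]. The equation for $\dot w_c$ also appears there, in Remark R9. Absorbing a matched disturbance into the energy is taken from [6], [7]. A coordinate change is used in [5, Sec. IV] to interpret an earlier IAC as an interconnection. Our contribution is the splitting in C1 and the resulting proof.

## IV. CLOSED-LOOP PORT-HAMILTONIAN STRUCTURE

### A. Split closed-loop dynamics

**Proposition 1.** Under Assumptions 1 and 2, in the coordinates $z=\operatorname{col}(x_c,x_u,w_c)$, the closed-loop (1), (2) is

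$$
\dot z=F\,\nabla\mathcal W,\qquad
F:=\left[\begin{array}{cc|c}-R_{c_2}&B&0\\-B^\top&J_{uu}-R_{uu}&0\\ \hline 0&0&A\end{array}\right],\tag{4}
$$

with Hamiltonian

$$
\mathcal W(z):=\mathcal H(x_c+w_c,x_u)+\tfrac12\|w_c\|_{K_i}^2+\bar d_u^\top x_c-\bar d_a^\top w_c .\tag{5}
$$

*Proof.* Let $f_a:=(J_{aa}-R_{aa})y_a+(J_{au}-R_{au})y_u$, so that $\dot x_a=f_a+u-d_a$. The control in (2) is exactly

$$
u=\dot x_c-f_a+A(y_a+K_iw_c).
$$

Since $\dot w_c=\dot x_a-\dot x_c$, the closed-loop is

$$
\begin{aligned}
\dot x_c&=-R_{c_2}y_a+By_u,\\
\dot x_u&=-B^\top y_a+(J_{uu}-R_{uu})y_u-d_u,\\
\dot w_c&=A(y_a+K_iw_c)-d_a .
\end{aligned}\tag{6}
$$

By Assumptions 1 and 2 this is (4), because

$$
\nabla\mathcal W=\operatorname{col}\big(y_a+\bar d_u,\;\;y_u,\;\;y_a+K_iw_c-\bar d_a\big).\qquad\blacksquare
$$

### B. Discussion

- **R3.** In the upper block of (4), the integrator has taken the place of the actuated state as the partner of $x_u$. The lower block makes the remainder $w_c$ move downhill in $\mathcal W$. The blocks still interact, through $\mathcal W$ and the state dependence of $F$. Feeding back the gap between a state and an integrated model of it is also the principle of momentum observers [10].

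- **R4.** The representation in [1, Proposition 1] follows as well. Equations (6) hold for arbitrary disturbances. They read $\dot z=F\nabla\mathcal W_0-\operatorname{col}(0,d_u,d_a)$, where $\mathcal W_0$ is (5) without its two linear terms. The map $S:z\mapsto(x_a,x_u,w_c)$ adds the third component to the first. It turns the disturbance vector into $\operatorname{col}(d_a,d_u,d_a)$ and $F$ into
$$
SFS^\top=\begin{bmatrix}A-R_{c_2}&B&A\\-B^\top&J_{uu}-R_{uu}&0\\A&0&A\end{bmatrix},
$$
which is the matrix $J_{cl}-R_{cl}$ of [1]. The repeated $A$ and $d_a$, and the cross terms they cause, are thus produced by the choice of coordinates.

## V. MAIN RESULTS

We use two classical facts [11, Secs. 4.1–4.2] about a smooth function $\mathcal W$ with $\dot{\mathcal W}\le0$ along a smooth autonomous system.

- *Lyapunov:* an equilibrium at which $\mathcal W$ has a strict local minimum is stable.
- *LaSalle:* the positive limit set of a bounded solution is nonempty, compact and invariant, and $\dot{\mathcal W}=0$ on it.

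### A. Stability under both disturbances

**Proposition 2.** Let the closed-loop (1), (2) satisfy Assumptions 1–3, and define

$$
Y:=\operatorname{col}\big(y_a+K_iw_c-\bar d_a,\;\;R_{c_2}y_a,\;\;R_{uu}y_u\big).
$$

- **(i)** The point (3) is a stable equilibrium.
- **(ii)** It is asymptotically stable if $Y$ is detectable.
- **(iii)** If $\mathbf H$ is radially unbounded, every solution exists for all $t\ge0$ and is bounded. If in addition $Y$ is globally detectable, the equilibrium is globally asymptotically stable.

*Proof.* Let $\bar z$ be the point (3) in the coordinates $z$. Substituting $x_c=x_a-w_c$ in (5) gives

$$
\mathcal W=\mathbf H(x)+\tfrac12\|w_c-\bar w_c\|_{K_i}^2+\text{const}.\tag{7}
$$

So $\mathcal W$ has a strict local minimum at $\bar z$. In particular $\nabla\mathcal W(\bar z)=0$, and $\bar z$ is an equilibrium of (4). The symmetric part of $F$ is $-\operatorname{diag}(R_{c_2},R_{uu},R_{c_1})$ and $R_{c_2}\bar d_u=0$, so

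$$
\dot{\mathcal W}=-\|y_a\|_{R_{c_2}}^2-\|y_u\|_{R_{uu}}^2-\|y_a+K_iw_c-\bar d_a\|_{R_{c_1}}^2\le0,\tag{8}
$$

with equality exactly when $Y=0$. This proves (i).

For (ii), stability confines any solution starting close enough to $\bar z$ to a compact subset of the detectability neighbourhood. By (8), a solution in its limit set $\Omega$ has $Y\equiv0$ and therefore tends to $\bar z$. Hence $\bar z\in\Omega$. The original solution thus comes arbitrarily close to $\bar z$, and by stability it converges to $\bar z$.

For (iii), the sublevel sets of $\mathcal W$ are compact by (7) and forward invariant by (8). All solutions are therefore defined for $t\ge0$ and bounded. Under global detectability, the argument for (ii) applies to each of them. $\blacksquare$

### B. The matched, unmatched and mixed cases

Propositions 2–4 of [1] are the following instances of Proposition 2.

| Case in [1] | Data | $\bar w_c$ | Output assumed detectable in [1] |
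|---|---|---|---|
| Matched (Prop. 2) | $\bar d_u=0$, $A=G_d$, $R_{c_2}>0$ | $K_i^{-1}\bar d_a$ | $Y_a=\operatorname{col}(y_a,\,w_c-\bar w_c)$ |
| Unmatched (Prop. 3) | $\bar d_a=0$, $R_{c_2}=0$ | $K_i^{-1}\bar d_u$ | $Y_u=\nabla_{x_a}\mathbf H+K_i(w_c-\bar w_c)$ |
| Mixed (Prop. 4) | $A=G_d$, $R_{c_2}=0$ | $K_i^{-1}(\bar d_a+\bar d_u)$ | $Y_u$ |

In the first row, $\mathbf H=\mathcal H$, so $\bar x$ is the operating point of the undisturbed plant. There $Y=0$ forces $y_a=0$ and then $w_c=\bar w_c$, that is, $Y_a=0$. In the other two rows, $Y_u$ is the first block of $Y$. In every case, local or global detectability of the output of [1] therefore implies the same property of $Y$, and all three claims of each proposition follow. In the mixed case, the selection $A=G_d$ is made in the text preceding Proposition 4 of [1].

- **R5.** Remark R6 of [1] suggests a non-quadratic controller energy $H_c(w_c)$, with $\nabla H_c$ in place of $K_iw_c$. The proofs above apply to it whenever $H_c(w_c)-(\bar d_a+\bar d_u)^\top w_c$ has a strict local minimum, which then defines $\bar w_c$. This function replaces the quadratic term of (7). For (iii) it must also be radially unbounded.

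## VI. APPLICATION TO MECHANICAL SYSTEMS

Consider a pH system with state $(q,\mathbf p)$ and energy $\frac12\mathbf p^\top\mathbf M_d^{-1}(q)\mathbf p+V_d(q)$, where $\mathbf M_d>0$ and $V_d$ has a strict local minimum at $q^\star$. The momentum equation is driven by $G(q)(u-d_m)$, with $d_m$ constant. As in [1], let $T(q)$ be smooth and invertible with $TG=\operatorname{col}(I_m,0)$, and set $p=T\mathbf p$.

This change of coordinates acts on the interconnection and damping matrices by congruence with its Jacobian, so it preserves the pH form. The new input matrix in the momentum equation is $TG$. The system therefore has the form (1), with $x_a$ the first $m$ components of $p$, $d_a=d_m$ and $d_u=0$. We recover [1, Proposition 5].

**Proposition 3.** Apply (2) to this system with constant gains and $R_{c_2}>0$. Then $(q,p,w_c)=(q^\star,0,K_i^{-1}A^{-1}d_m)$ is a stable equilibrium, and it is asymptotically stable if $Y_a$ is detectable. If $V_d$ is radially unbounded, all solutions are bounded, and global detectability of $Y_a$ gives global asymptotic stability.

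*Proof.* The matrix $A$ is invertible because $A+A^\top<0$. Apply Proposition 2 with $\bar d_a=A^{-1}d_m$ and $\bar d_u=0$. If $V_d$ is radially unbounded, a bound on the energy confines $q$ to a compact set. On that set the kinetic energy is uniformly positive definite in $p$, so $p$ is bounded too. Hence $\mathbf H$ is radially unbounded. $\blacksquare$

## VII. EXAMPLE

The split form also helps in checking detectability. Consider

$$
\dot p=-K_p(q-q^\star)-R_dM^{-1}p+u-d_a,\qquad \dot q=M^{-1}p-d_u,
$$

with constant symmetric $M,K_p>0$ and $R_d\ge0$, and constant disturbances. This is (1) with $x_a=p$, $x_u=q$, $B=-I$ and $\mathcal H=\frac12\|p\|_{M^{-1}}^2+\frac12\|q-q^\star\|_{K_p}^2$.

Take constant gains and $R_{c_2}=0$. Assumptions 1–3 hold with $\bar d_a=A^{-1}d_a$, $\bar d_u=-d_u$ and $\bar x=(Md_u,q^\star)$, and $\mathbf H$ is radially unbounded.

If $Y\equiv0$, the last row of (4) makes $w_c$ constant. Then $y_a=\bar d_a-K_iw_c$ is constant, and so are $p$ and $x_c$. The first row now gives $q\equiv q^\star$, and the second gives $p=Md_u$. Finally, $Y=0$ gives $w_c=\bar w_c$. By Proposition 2, the equilibrium is globally asymptotically stable.

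## VIII. CONCLUSION

Under the disturbance models and gain selections of [1], replacing the actuated state by the integrator state turns the closed-loop into an unperturbed pH system with block diagonal damping. When $\mathbf H$ has a strict minimum, the matched, unmatched and mixed stability results of [1] follow from the energy balance (8), with detectability and radial unboundedness playing the same roles as before.
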